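# On the duality gap and the local minima of discretized nonconvex variational problems: lower bounds and exact orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonconvex integral functional under finitely many integral constraints has a convex value function. Under a constraint qualification there is no duality gap, and local minima are global. We determine how much of this survives when the control must be constant on each of $N$ equal cells. We treat a finite control set and $m$ inequality constraints near a regular right-hand side: the multipliers are positive, and the optimal control has $s$ simple transversal switchings whose jump vectors span $\mathbb R^m$. For $C^1$ data, the duality gap is at least of order $N^{-2s/(s+m)}$ for most right-hand sides. For analytic data with $s>m$ that satisfy a generic rank condition, this is its exact order in measure, and the $L^1$-radius at which local minima become global has order $N^{-s/(s+m)}$ in measure. Every rational exponent in $]1,2[$ occurs for the gap of some polynomial problem. Finally, an explicit partition into at most $3N$ unequal cells, independent of the data, gives an error $O(N^{-2})$ near every regular right-hand side.

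**Key words.** Nonconvex variational problems, Lyapunov theorem, duality gap, local minima, Shapley–Folkman lemma, Diophantine approximation.

## 1 Introduction and statement of the problem

Let $Z\subseteq\mathbb R^n$ be finite, and let $\mathcal Z$ be the set of measurable functions $z:[0,1]\to Z$. For $a\in\mathbb R^m$, problem $(P(a))$ is

$$\psi(a)\doteq\inf\{f(z):z\in K(a)\},\qquad K(a)\doteq\{z\in\mathcal Z:\ g(z)\le a\},\tag{1.1}$$

where the inequality is componentwise and

$$f(z)\doteq\int_0^1f_0(t,z(t))\,dt,\qquad g(z)\doteq\int_0^1g_0(t,z(t))\,dt .$$

Throughout, the data $f_0(\cdot,\xi):[0,1]\to\mathbb R$ and $g_0(\cdot,\xi):[0,1]\to\mathbb R^m$, $\xi\in Z$, are of class $C^1$.

These problems belong to the class studied by Flores-Bazán, Jourani and Mastroeni [10]. They prove that $\psi$ is convex and that, for $a$ in the interior of its domain, there is no duality gap and every $L^1$-local minimum is global [10, Theorem 3.2, Corollary 3.7, Theorem 5.1]. All three results use the freedom to modify a control on arbitrarily small sets. We ask how far they extend to controls of finite resolution.

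Divide $[0,1]$ into $N$ equal cells, and let $\mathcal Z_N$ consist of the controls that are constant on each cell. Problem $(P_N(a))$ is

$$\psi_N(a)\doteq\inf\{f(z):z\in K_N(a)\},\qquad K_N(a)\doteq K(a)\cap\mathcal Z_N.\tag{1.2}$$

Its Lagrangian dual has the value

$$\psi_N^{**}(a)=\sup_{\lambda\ge0}\ \min_{z\in\mathcal Z_N}\,[f(z)+\langle\lambda,g(z)-a\rangle].$$

Let $d(z,z')$ be the measure of $\{z\ne z'\}$; this distance is equivalent to the $L^1$-distance. We study two quantities.

- The *duality gap* $\gamma_N(a)\doteq\psi_N(a)-\psi_N^{**}(a)$, which also measures the nonconvexity of $\psi_N$.
- The least $r\ge 0$, denoted by $r_N(a)$, such that every $z\in K_N(a)$ which minimizes $f$ over $\{z'\in K_N(a):d(z,z')\le r\}$ solves $(P_N(a))$.

Under a Slater condition, the Shapley–Folkman argument of Aubin and Ekeland [4] gives $\gamma_N=O(1/N)$; see [12] for refinements. Sum-up rounding in mixed-integer control also has first order [15], and nonuniform grids for such rounding methods are considered in [5]. Smaller gaps are obtained in [8] when the blocks are smooth sets, which finite sets are not. For independent random coefficients, [9, 6] give the bound $O(N^{-2}\log^2N)$ in our normalization. To our knowledge, no bound better than $O(1/N)$ was available for (1.2), and the order of $r_N$ was unknown.

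Let $a_0$ be regular in the sense of Definition 2.1, with an optimal control that switches $s$ times, and put

$$\rho_N\doteq N^{-s/(s+m)}.\tag{1.3}$$

We prove that $\gamma_N(a)$ is at least of order $\rho_N^2$ for most $a$ near $a_0$ (Theorem 3.1). If $s>m$, the data are analytic and a generic rank condition (H) holds, then

$$\gamma_N\ \text{ has order }\ \rho_N^2,\qquad r_N\ \text{ has order }\ \rho_N,\tag{1.4}$$

in measure with respect to $a$ (Theorem 5.1). In this case the gap is polynomially smaller than the Shapley–Folkman bound. On the other hand, local minima become global only when the order of $N^{m/(s+m)}$ cells may be changed at once. Exceptional pairs $(a,N)$ are unavoidable, since the gap vanishes when all switching times are nodes.

The exponents come from Diophantine approximation. Moving the switching times has a quadratic cost, whereas unused slack has a linear cost, so it pays to move them by many cells in order to use up the slack. The idea of absorbing slack with variables of small reduced cost is that of [9, 6]. Lattice descriptions of integrality gaps go back to Gomory [11]; see also [2] and, for Frobenius numbers, [14]. We use the nondivergence estimate of Kleinbock and Margulis [13], and (H) is the condition of Aka, Breuillard, Rosenzweig and de Saxcé [1].

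Section 2 collects the local estimates and recalls the result of [13]. Section 3 contains the lower bound. Section 4 reduces the upper bounds and the study of local minima to a covering property of a lattice, and Section 5 proves (1.4). Section 6 examines (H). Section 7 treats unequal cells and gives examples.

## 2 Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure. Set $\mathbf 1\doteq(1,\dots,1)$ and $\Lambda_N\doteq N^{-1}\mathbb Z^s$.

**Definition 2.1.** A point $a\in\mathbb R^m$ is *regular, with $s$ switchings*, if there are $\lambda\in\,]0,+\infty[^m$, times $0=\tau_0<\tau_1<\dots<\tau_{s+1}=1$ and values $\xi_0,\dots,\xi_s\in Z$ such that the functions

$$\ell\doteq f_0+\langle\lambda,g_0\rangle,\qquad \phi_j\doteq\ell(\cdot,\xi_{j-1})-\ell(\cdot,\xi_j),\qquad v_j\doteq g_0(\cdot,\xi_{j-1})-g_0(\cdot,\xi_j)$$

satisfy:

- (R1) $\operatorname{argmin}_Z\ell(t,\cdot)=\{\xi_j:t\in[\tau_j,\tau_{j+1}]\}$ for every $t\in[0,1]$;
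- (R2) $\phi_j'(\tau_j)>0$ for $j=1,\dots,s$;
- (R3) the $m\times s$ matrix $V\doteq[v_1(\tau_1),\dots,v_s(\tau_s)]$ has rank $m$;
- (R4) the control $z_a$ equal to $\xi_j$ on $]\tau_j,\tau_{j+1}[$ satisfies $g(z_a)=a$.

In particular $s\ge m$. Put $\tau\doteq(\tau_1,\dots,\tau_s)$ and $V^+\doteq V^\top(VV^\top)^{-1}$. For $0<\sigma_1<\dots<\sigma_s<1$, let $z^\sigma$ be the control that takes the values $\xi_0,\dots,\xi_s$ in turn and switches at the times $\sigma_j$. Define

$$\Delta(t,\xi)\doteq\ell(t,\xi)-\min_Z\ell(t,\cdot),\qquad E(z)\doteq\int_0^1\Delta(t,z(t))\,dt,\qquad e(z)\doteq f(z)-f(z_a).$$

By (R1) and (R4),

$$e(z)=E(z)+\langle\lambda,a-g(z)\rangle\qquad\forall z\in\mathcal Z.\tag{2.1}$$

Hence $z_a$ is the unique solution of $(P(a))$, $-\lambda\in\partial\psi(a)$, and $\psi_N^{**}(a)\ge\psi(a)$.

**Lemma 2.2.** *Let $a_0$ be regular. There are a closed ball $B$ centred at $a_0$, constants $w,c,C>0$ and disjoint closed intervals $U_1,\dots,U_s\subseteq\,]0,1[$ with the following properties.*

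(a) *All points of a neighbourhood of $B$ are regular, with the same $s$ and $\xi_j$. The quantities $\lambda,\tau,V$ are $C^1$ functions of $a$, analytic if the data are, and $a\mapsto\lambda$ is a diffeomorphism onto its image.*

(b) *For $a\in B$ we have $[\tau_j-2w,\tau_j+2w]\subseteq U_j$ and, whenever $\xi\ne z_a(t)$,*

$$\begin{cases}c|t-\tau_j|\le\Delta(t,\xi)\le C|t-\tau_j|&\text{if }t\in U_j\text{ and }\xi\in\{\xi_{j-1},\xi_j\}\text{ for some }j,\\ \Delta(t,\xi)\ge c&\text{otherwise.}\end{cases}\tag{2.2}$$

*Proof.* By (R2), the zero $\tau_j$ of $\phi_j$ is locally a $C^1$ (or analytic) function of $\lambda$, with gradient $-v_j(\tau_j)/\phi_j'(\tau_j)$. Choose small intervals $U_j$ around the switching times on which $\phi_j'>0$. By continuity and compactness, (R1)–(R3) and (b) hold for all nearby $\lambda$.

The derivative of $\sigma\mapsto g(z^\sigma)$ at $\tau$ is $V$. So $\lambda\mapsto g(z^{\tau(\lambda)})$ has derivative $-\sum_jv_j(\tau_j)v_j(\tau_j)^\top/\phi_j'(\tau_j)$, which is negative definite by (R3). The inverse function theorem gives (a). ∎

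From now on $a_0$ is regular and $B$ is such a ball. Unless otherwise stated, estimates hold for all $a\in B$ and all large $N$, with constants independent of $a$ and $N$. The constants $c,C>0$ may change from line to line.

Let $J_j$ be the union of the closed cells contained in $U_j$. This interval does not depend on $a$ and contains $[\tau_j-w,\tau_j+w]$. Thus (2.2) holds with $J_j$ in place of $U_j$. Define the *count vector* $\sigma(z)\in J\doteq J_1\times\dots\times J_s$ by

$$\sigma_j(z)\doteq\min J_j+|\{t\in J_j:z(t)=\xi_{j-1}\}|.$$

Then $\sigma(z^\sigma)=\sigma$ for $\sigma\in J$, and $|\sigma(z)-\sigma(z')|\le d(z,z')$. If $z\in\mathcal Z_N$, then $\sigma(z)\in\Lambda_N$, however often $z$ switches.

**Lemma 2.3.** *For $z\in\mathcal Z$ and $\sigma\in J$ the following hold.*

(a) $|\sigma(z)-\tau|\le d(z,z_a)\le C\sqrt{E(z)}$.

(b) $|g(z)-a-V(\sigma(z)-\tau)|\le CE(z)$.

(c) $E(z^\sigma)+|g(z^\sigma)-a-V(\sigma-\tau)|\le C|\sigma-\tau|^2$.

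(d) *If $z\in K(a)$, then* $d(z,z_a)^2+|g(z)-a|+|V(\sigma(z)-\tau)|\le Ce(z)$.

*Proof.* (a): At least half of the set $\{z\ne z_a\}$ lies at distance at least $d(z,z_a)/(4s)$ from all switching times. Now apply (2.2).

(b): The vector to be estimated is the integral of

$$g_0(t,z(t))-g_0(t,z_a(t))-\sum_jv_j(\tau_j)\,\chi_{J_j}(t)\,\big[\chi_{\{z=\xi_{j-1}\}}(t)-\chi_{\{z_a=\xi_{j-1}\}}(t)\big].$$

This expression vanishes where $z=z_a$. In the first case of (2.2) it equals $\pm(v_j(t)-v_j(\tau_j))$, and in the second it is bounded. Its norm is therefore at most $C\Delta(t,z(t))$.

(c): Integrate (2.2) between $\sigma_j$ and $\tau_j$, and use (b).

(d): The components of $\lambda$ are bounded away from zero, so (2.1) gives $E(z)+|g(z)-a|\le Ce(z)$. Now use (a) and (b). ∎

**Lemma 2.4.** *We have $0\le\psi_N^{**}(a)-\psi(a)\le CN^{-2}$ and $\psi_N(a)-\psi(a)\le CN^{-1}$.*

*Proof.* Given $A>0$, write $\tau-AN^{-2}V^+\mathbf 1$ as a convex combination of the vertices $\sigma$ of a cube of $\Lambda_N$ of side $1/N$. For large $N$ these satisfy $|\sigma-\tau|\le(\sqrt s+1)/N$. By Lemma 2.3(c), the corresponding mean of $g(z^\sigma)-a$ is $-AN^{-2}\mathbf 1+O(N^{-2})$, with a constant independent of $A$. Fix $A$ so that this mean is nonpositive. Then $\psi_N^{**}(a)$ is at most the mean of $f(z^\sigma)$, which is $\psi(a)+O(N^{-2})$ by (2.1).

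For the last bound, take $\sigma\in\Lambda_N$ nearest to $\tau-AN^{-1}V^+\mathbf 1$. For a large fixed $A$, the same estimates show that $z^\sigma$ is feasible and $e(z^\sigma)=O(1/N)$. ∎

We finally recall the nondivergence estimate. A continuous function $\varphi$ is *$(C_0,\alpha)$-good* on an open set $U\subseteq\mathbb R^m$ if

$$\big|\{a\in B':|\varphi(a)|<\eta\sup_{B'}|\varphi|\}\big|\le C_0\eta^\alpha|B'|$$

for all open balls $B'\subseteq U$ and all $\eta>0$. We denote by $\|\cdot\|_\infty$ the maximum norm in the standard basis of $\mathbb R^s$ or of its exterior powers.

**Theorem 2.5.** ([13, Lemma 3.1, Proposition 3.4, Theorem 5.2])

(a) *Let $\mathcal F$ be a finite-dimensional space of analytic functions on a ball centred at $a_0$. There are $C_0,\alpha>0$ and a neighbourhood of $a_0$ on which $\max_i|\varphi_i|$ is $(C_0,\alpha)$-good for every finite family $(\varphi_i)$ in $\mathcal F$.*

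(b) *Let $B'\subseteq\mathbb R^m$ be an open ball, $\tilde B$ its concentric dilate by $3^s$, $h:\tilde B\to GL_s(\mathbb R)$ continuous, and $0<\varrho\le1/s$. Suppose that, for all linearly independent $k_1,\dots,k_l\in\mathbb Z^s$, the function $\|h(\cdot)k_1\wedge\dots\wedge h(\cdot)k_l\|_\infty$ is $(C_0,\alpha)$-good on $\tilde B$ and has supremum at least $\varrho$ on $B'$. Then, for $0<\eta\le\varrho$,*

$$\big|\{a\in B':\|h(a)k\|_\infty<\eta\text{ for some }k\in\mathbb Z^s\setminus\{0\}\}\big|\le C_1(\eta/\varrho)^\alpha|B'|,$$

*where $C_1$ depends only on $C_0,m,s$.*

## 3 A lower bound for the duality gap

The next theorem requires neither analyticity nor any arithmetic assumption.

**Theorem 3.1.** *Let $a_0$ be regular, with $s$ switchings.*

(a) *Let $\varepsilon>0$ and $1/N\le\eta\le1$. The set of $a\in B$ for which some $z\in K_N(a)$ satisfies $f(z)\le\psi(a)+\varepsilon$ and $d(z,z_a)\le\eta$ has measure at most $C\varepsilon^mN^s\eta^{s-m}$.*

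(b) *For every $\delta>0$,*

$$\big|\{a\in B:\gamma_N(a)\le\delta\rho_N^2\}\big|\le C\big(\delta^{(s+m)/2}+N^{-m}\big).\tag{3.1}$$

(c) *For almost every $a\in B$, $\ \limsup_{N\to\infty}\gamma_N(a)/\rho_N^2>0$.*

*Proof.* (a): Take such $a$ and $z$, and let $\sigma\doteq\sigma(z)\in\Lambda_N\cap J$. By Lemma 2.3,

$$|\sigma-\tau(a)|\le\eta,\qquad |g(z^\sigma)-a|\le|V(\sigma-\tau)|+C|\sigma-\tau|^2\le C\varepsilon .$$

The point $g(z^\sigma)$ depends only on $\sigma$. Hence each $\sigma$ accounts for a set of right-hand sides of measure at most $C\varepsilon^m$.

Cover $B$ by $C\eta^{-m}$ balls of radius $\eta$. Since $\tau$ is Lipschitz and $N\eta\ge1$, each ball gives rise to at most $C(N\eta)^s$ vectors $\sigma$. Multiplying the three bounds proves (a).

(b): Put $\varepsilon\doteq\max\{\delta\rho_N^2,N^{-2}\}$. If $\gamma_N(a)\le\varepsilon$, then by Lemmas 2.4 and 2.3(d) a solution $z$ of $(P_N(a))$ satisfies $e(z)\le C\varepsilon$ and $d(z,z_a)\le\min\{1,C\sqrt\varepsilon\}$, where we may take $C\ge1$. By (a), these $a$ form a set of measure at most $CN^s\varepsilon^{(s+m)/2}$. Since $N^s\rho_N^{s+m}=1$, this is (3.1).

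(c): By (3.1) and Fatou's lemma, the set where $\gamma_N/\rho_N^2\to0$ has measure at most $C\delta^{(s+m)/2}$ for every $\delta>0$. ∎

**Remark 3.2.** With $\eta=k/N$ and $\varepsilon=\delta/N$, the bound in (a) is $C\delta^mk^{s-m}$. So a feasible rounding that changes $z_a$ on a bounded number of cells has an error at least of order $1/N$ for most $a$. When $s=m$, (3.1) shows that the Shapley–Folkman order $1/N$ is sharp.

## 4 The radius at which local minima become global

We call $\rho>0$ *admissible* for $(a,N)$ if

$$\forall y\in\mathbb R^s\quad\exists x\in\Lambda_N:\qquad|x-y|\le\rho,\quad|V(x-y)|\le\rho^2.\tag{4.1}$$

This forces $\rho\ge1/(2N)$, so $N$ is large whenever a small $\rho$ is admissible.

**Theorem 4.1.** *There are $\bar\rho,C>0$ such that the following hold whenever $a\in B$ and $\rho\le\bar\rho$ is admissible for $(a,N)$.*

(a) *$\psi_N(a)-\psi(a)\le C\rho^2$, and every solution $z$ of $(P_N(a))$ satisfies $d(z,z_a)\le C\rho$.*

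(b) *$r_N(a)\le C\rho$.*

(c) *If $s>m$, there is $x\in\Lambda_N\setminus\{0\}$ with $|x|\le r_N(a)$ and $|Vx|\le C\rho^2$.*

The proof uses two lemmas. The first is the standard Shapley–Folkman substitute for Lyapunov's theorem. The second repairs the resulting error in the constraints at a much smaller cost.

**Lemma 4.2.** *Given $z,\hat z\in\mathcal Z_N$ and $\theta\in[0,1]$, there is $z_1\in\mathcal Z_N$ with*

$$d(z_1,z)\le\theta\,d(z,\hat z)+\frac{m+2}N,\qquad E(z_1)\le(1-\theta)E(z)+\theta E(\hat z),$$

$$|g(z_1)-(1-\theta)g(z)-\theta g(\hat z)|\le C/N .$$

*Proof.* For each cell $I$ on which $z\ne\hat z$, let $E_I$ and $g_I$ be the changes of $E$ and $g$ caused by replacing $z$ with $\hat z$ on $I$. The families $\theta_I\in[0,1]$ with $\sum_I(\theta_I-\theta)(1,E_I,g_I)=0$ form a nonempty polytope. At a vertex, at most $m+2$ coordinates are fractional. Make the replacement on the cells with $\theta_I=1$ and on the fractional cells with $E_I<0$. Since $|g_I|\le C/N$, the three estimates follow. ∎

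**Lemma 4.3.** *For every $A\ge1$ there are $C_A,\omega_A>0$ with the following property. Let $\rho$ be admissible, $\rho\le\omega\le\omega_A$, $z\in\mathcal Z_N$ with $E(z)\le\omega^2$, and $b\in\mathbb R^m$ with $|b|\le A\rho$. Then some $z'\in\mathcal Z_N$ satisfies*

$$d(z,z')\le C_A\rho,\qquad|g(z')-g(z)-b|+|E(z')-E(z)|\le C_A\rho\omega .$$

*Proof.* Apply (4.1) to $y=V^+b$. We get $x\in\Lambda_N$ with $|x|\le CA\rho$ and $|Vx-b|\le\rho^2$. By Lemma 2.3(a),

$$L\doteq d(z,z_a)+|x|+2/N\le CA\omega,$$

which is at most $w$ if $\omega_A$ is small.

Suppose $x_j>0$. The cells contained in $[\tau_j,\tau_j+L]$ on which $z=\xi_j$ have total length at least $L-2/N-d(z,z_a)\ge x_j$. Change the value to $\xi_{j-1}$ on $Nx_j$ of them. If $x_j<0$, change in the same way $N|x_j|$ cells of $[\tau_j-L,\tau_j]$ from $\xi_{j-1}$ to $\xi_j$.

Doing this for all $j$ changes $g$ by $Vx+O(|x|L)$ and, by (2.2), changes $E$ by $O(|x|L)$. ∎

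*Proof of Theorem 4.1.* (a): We first prove a slightly stronger claim. Given $A\ge0$, if $\rho$ is small enough, then for every $u\in\ker V$ with $|u|\le A$ there is $\sigma\in\Lambda_N\cap J$ with

$$|\sigma-\tau-\rho u|\le2\rho,\qquad z^\sigma\in K_N(a),\qquad e(z^\sigma)\le C(A)\rho^2.\tag{4.2}$$

Apply (4.1) to $y=\tau+\rho u-A'\rho^2V^+\mathbf 1$, and call the resulting point $\sigma$. For $\rho$ small in terms of $A$ and $A'$, we have $\sigma\in J$ and the first inequality holds. By Lemma 2.3(c),

$$|g(z^\sigma)-a+A'\rho^2\mathbf 1|\le\big(1+C(A+2)^2\big)\rho^2 .$$

The choice $A'=1+C(A+2)^2$ makes $z^\sigma$ feasible, and (2.1) bounds $e(z^\sigma)$. This proves (4.2). Assertion (a) follows by taking $u=0$ and using Lemma 2.3(d).

(b): Let $z\in K_N(a)$ not be a solution, and put $\omega\doteq\sqrt{e(z)}$. By (2.1), $E(z)\le\omega^2$. We must find a strictly better point of $K_N(a)$ within distance $C\rho$. We choose a small constant $\omega_0$, then a large constant $M\ge1$, and finally $\bar\rho$.

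*Case 1: $\omega\le M\rho$.* By (a) and Lemma 2.3(d), every solution lies within $CM\rho$ of $z$.

*Case 2: $M\rho<\omega\le\omega_0$.* Let $\hat z\doteq z^\sigma$, with $\sigma\in\Lambda_N$ nearest to $\tau$. Then $E(\hat z)\le C\rho^2$, $|g(\hat z)-a|\le C\rho$ and $d(z,\hat z)\le C\omega$. In particular $E(\hat z)\le\omega^2$ if $M$ is large. Lemma 4.2 with $\theta\doteq M\rho/\omega$ gives $z_1$ such that $d(z_1,z)\le CM\rho$, $E(z_1)\le\omega^2$ and

$$E(z_1)\le(1-\theta)E(z)+C\rho^2,\qquad g(z_1)=(1-\theta)g(z)+\theta a+\zeta,\qquad|\zeta|\le C_2\rho .$$

The constants $C$ and $C_2$ do not depend on $M$.

Put $A\doteq C_2+1$ and $\omega_0\doteq\min\{\omega_A,1/(C_A\sqrt m)\}$. Then $b\doteq-\zeta-C_A\rho\omega\mathbf 1$ satisfies $|b|\le A\rho$. Lemma 4.3, applied to $z_1$, gives $z_2$ with $d(z_2,z)\le CM\rho$, $E(z_2)\le E(z_1)+C_A\rho\omega$ and

$$0\le(1-\theta)g(z)+\theta a-g(z_2)\le2C_A\rho\omega\mathbf 1 .$$

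So $z_2$ is feasible. By (2.1),

$$e(z_2)\le(1-\theta)e(z)+C\rho\omega=e(z)-(M-C)\rho\omega,$$

with $C$ independent of $M$. For $M>C$, the point $z_2$ is strictly better than $z$.

*Case 3: $\omega>\omega_0$.* Let $\hat z\doteq z^\sigma$, with $\sigma\in\Lambda_N$ nearest to $\tau-\beta V^+\mathbf 1$. By Lemma 2.3(c) and (2.1), we can fix $\beta>0$ so that, for all large $N$,

$$g(\hat z)\le a-\tfrac12\beta\mathbf 1,\qquad e(\hat z)\le\tfrac12\omega_0^2 .$$

Take $\bar\rho\le1/M$ and apply Lemma 4.2 with $\theta\doteq M\rho$. Using (2.1), we get $d(z_1,z)\le CM\rho$ and

$$g(z_1)\le a-\big(\tfrac12M\beta-C\big)\rho\mathbf 1,\qquad e(z_1)\le e(z)-\big(\tfrac12M\omega_0^2-C\big)\rho .$$

For large $M$, the point $z_1$ is feasible and strictly better than $z$.

(c): By (a), all solutions satisfy $|\sigma(z)-\tau|\le C_3\rho$. Since $s>m$, we may take $u\in\ker V$ with $|u|=C_3+3$. The vector $\sigma$ in (4.2) is then not the count vector of any solution.

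Start from $z^\sigma$ and move repeatedly to a strictly better point of $K_N(a)$ within distance $r_N(a)$. By the definition of $r_N(a)$ and the finiteness of $K_N(a)$, this process ends at a solution. Hence two consecutive points have different count vectors; let $x$ be their difference. Then $x\in\Lambda_N$ and $0<|x|\le r_N(a)$. Both points satisfy $e\le e(z^\sigma)\le C\rho^2$, so $|Vx|\le C\rho^2$ by Lemma 2.3(d). ∎

## 5 The exact orders via Diophantine approximation

We say that functions $X_N$ on $B$ *have order $\varepsilon_N$ in measure* if for every $\delta>0$ there is $M$ such that, for all large $N$,

$$\big|\{a\in B:X_N(a)/\varepsilon_N\notin[1/M,M]\}\big|\le\delta .$$

For analytic data we consider the following condition, which appears in [1, Theorem 3.1]:

**(H)** for every subspace $S\subseteq\mathbb R^s$ there is $a\in B$ with $\dim V(a)S\ge\frac ms\dim S$.

By analyticity, (H) does not depend on the radius of $B$.

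**Theorem 5.1.** *Let the data be analytic, let $a_0$ be regular with $s>m$ switchings, and assume (H). If $B$ is small enough, the following hold.*

(a) *$\gamma_N$ and $\psi_N-\psi$ have order $\rho_N^2$ in measure.*

(b) *$r_N$ has order $\rho_N$ in measure. So do the least and the greatest distance from $z_a$ to a solution of $(P_N(a))$.*

(c) *There is $\beta>0$ such that, for almost every $a\in B$ and all $N\ge N(a)$,*

$$\gamma_N(a)\le(\log N)^\beta\rho_N^2,\qquad(\log N)^{-\beta}\rho_N\le r_N(a)\le(\log N)^\beta\rho_N .$$

We first express (4.1) in terms of unimodular lattices. Let $P(a)\doteq V^+V$ be the orthogonal projection onto $(\ker V)^\perp$, so that $c|Px|\le|Vx|\le C|Px|$. For $T>0$ define

$$h_T(a)\doteq T^{s-m}P+T^{-m}(\mathrm{Id}-P),\qquad\mu(a,T)\doteq\min_{k\in\mathbb Z^s\setminus\{0\}}|h_T(a)k| .$$

Then $\det h_T=1$. With $T_N\doteq N^{1/(s+m)}$ we have, for $u>0$,

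$$h_{uT_N}(Nx)=u^{s-m}\rho_N^{-2}Px+u^{-m}\rho_N^{-1}(x-Px).\tag{5.1}$$

**Lemma 5.2.** *Let the data be $C^1$ and $s>m$. There are $C_4\ge1$ and $c_4\in\,]0,1]$ such that the following hold for $0<\eta\le1$.*

(a) *If $\mu(a,T_N)\ge\eta$, then $\rho\doteq C_4\eta^{1-s}\rho_N$ is admissible for $(a,N)$.*

(b) *If in addition $\rho\le\bar\rho$ and $\mu(a,uT_N)\ge\eta$, where $u\doteq c_4\eta^{2s}$, then $r_N(a)\ge\frac12\eta u^m\rho_N$.*

*Proof.* (a): By Minkowski's second theorem [7, Chapter VIII], the product of the successive minima of a unimodular lattice is bounded in terms of $s$. Hence $h_{T_N}\mathbb Z^s$ contains $s$ independent vectors of length at most $C\eta^{1-s}$, and every point of $\mathbb R^s$ lies within $C\eta^{1-s}$ of this lattice. Given $y$, apply this to $h_{T_N}(Ny)$. By (5.1), some $x\in\Lambda_N$ satisfies

$$|x-y|\le C\eta^{1-s}\rho_N,\qquad|V(x-y)|\le C\eta^{1-s}\rho_N^2 .$$

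This gives (4.1) for large $C_4$.

(b): Let $x$ be given by Theorem 4.1(c). Since $Nx$ is a nonzero integer vector and $u\le1$, (5.1) yields

$$\eta\le Cu\,\eta^{2-2s}+u^{-m}\,r_N(a)/\rho_N .$$

For small $c_4$, the first term on the right is at most $\eta/2$. ∎

The next lemma is a quantitative form of the criterion of [1]. We include the proof because a bound uniform in $T$ is needed.

**Lemma 5.3.** *Under the assumptions of Theorem 5.1, if $B$ is small enough, there are $C,\alpha>0$ such that*

$$\big|\{a\in B:\mu(a,T)<\eta\}\big|\le C\eta^\alpha\qquad\forall\,T\ge1,\ \eta>0 .$$

*Proof.* We check the hypotheses of Theorem 2.5(b) for $h=h_T$, uniformly in $T\ge1$. The coordinates of $h_Tk_1\wedge\dots\wedge h_Tk_l$ are polynomials of degree at most $s$ in the entries of $P(a)$. They therefore lie in a fixed finite-dimensional space of analytic functions. After shrinking $B$, Theorem 2.5(a) gives the first hypothesis.

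Let $S$ be the span of $k_1,\dots,k_l$. Let $1\ge p_1\ge\dots\ge p_l\ge0$ be the eigenvalues of the quadratic form $|P(a)x|^2$ on $S$. Since $|k_1\wedge\dots\wedge k_l|\ge1$,

$$|h_Tk_1\wedge\dots\wedge h_Tk_l|^2\ge\prod_{i=1}^l\big(T^{2(s-m)}p_i+T^{-2m}(1-p_i)\big).$$

The $i$th factor is at least $T^{2(s-m)}p_i$ and at least $T^{-2m}$. With $j\doteq\lceil ml/s\rceil$, the product is thus at least $T^{2(js-lm)}p_j^{\,j}\ge p_j^{\,j}$.

The function $p_j(a,S)$ is continuous, and it is positive exactly when $\dim V(a)S\ge j$. By (H), $\max_{a\in B}p_j(a,S)>0$ for every $S$. By compactness of the Grassmannians, this maximum is bounded away from zero. This is the second hypothesis. Equivalence of norms and a larger $C$ give the estimate for all $\eta>0$. ∎

*Proof of Theorem 5.1.* (a), (b): Fix a small $\eta$, and let $u=c_4\eta^{2s}$. For large $N$ we have $uT_N\ge1$ and $C_4\eta^{1-s}\rho_N\le\bar\rho$. By Lemma 5.3, the hypotheses of Lemma 5.2 then hold outside a set of measure $2C\eta^\alpha$. Lemma 5.2 and Theorem 4.1 give all the upper bounds, and the lower bound for $r_N$. The lower bounds for $\gamma_N\le\psi_N-\psi$ follow from (3.1).

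It remains to bound the distance to $z_a$ from below. We know that $\psi_N-\psi\le M_1\rho_N^2$ outside a small set. Apply Theorem 3.1(a) with $\varepsilon=M_1\rho_N^2$ and radius $\rho_N/M$, which exceeds $1/N$ for large $N$. Among the remaining $a$, those having a solution within $\rho_N/M$ of $z_a$ form a set of measure at most $CM_1^mM^{m-s}$. This is small for large $M$.

(c): By Lemma 5.3 and the Borel–Cantelli lemma, almost every $a$ satisfies $\mu(a,2^i)\ge i^{-2/\alpha}$ for all large $i$. Changing $T$ by a factor at most $2$ changes $\mu$ by a factor at most $2^s$. Hence $\mu(a,T)\ge(\log T)^{-3/\alpha}$ for all large $T$. Apply Lemma 5.2 and Theorem 4.1 with $\eta=(\log N)^{-3/\alpha}$, noting that $uT_N\to\infty$ and $uT_N\le T_N\le N$. ∎

When $V(a)$ is badly approximable, the same orders appear at the single point $a$.

**Theorem 5.4.** *Let the data be $C^1$, and let $a$ be regular with $s>m$ switchings. Assume that*

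$$\inf\big\{|Vk|^m|k|^{s-m}:k\in\mathbb Z^s\setminus\{0\}\big\}>0.\tag{5.2}$$

*Then there are $c,C>0$, depending on $a$, such that for all large $N$*

$$c\rho_N\le r_N(a)\le C\rho_N,\qquad c\rho_N^2\le\max_{N\le N'\le2N}\gamma_{N'}(a)\le C\rho_N^2 .$$

*Proof.* For $T\ge1$ we have $|Vk|\le CT^{m-s}|h_Tk|$ and $|k|\le T^m|h_Tk|$. So (5.2) gives $\eta\in\,]0,1]$ with $\mu(a,T)\ge\eta$ for all $T\ge1$. Lemma 5.2 and Theorem 4.1 now yield everything except the lower bound for the gap.

Fix $\delta\in\,]0,1]$, and suppose that $\gamma_{N'}(a)\le\delta^2\rho_N^2$ for all $N'\in[N,2N]$. Let $\sigma^{N'}$ be the count vector of a solution of $(P_{N'}(a))$, and put $k^{N'}\doteq N'\sigma^{N'}\in\mathbb Z^s$. For large $N$, Lemmas 2.3 and 2.4 together with (5.1) give

$$|\sigma^{N'}-\tau|\le C\delta\rho_N,\qquad|h_{T_N}(k^{N'}-N'\tau)|\le C\delta .$$

Choose $\delta$ with $4C\delta<\eta$. The integer vectors $k^{N'+1}-2k^{N'}+k^{N'-1}$, $N<N'<2N$, are then mapped by $h_{T_N}$ to vectors shorter than $\eta$, so they vanish. Thus the $k^{N'}$ form an arithmetic progression, and

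$$2\sigma^{2N}-\sigma^N=(k^{2N}-k^N)/N\in\mathbb Z^s .$$

The left side is $\tau+O(\rho_N)$. Since $0<\tau_1<1$, this is impossible for large $N$. ∎

## 6 The validity of the rank condition

We first show that (H) is generic. The derivatives in the next statement can be varied independently by adding polynomials to the data.

**Proposition 6.1.** *For $s>m$ there is a nonzero polynomial $\Phi$, depending only on $m$ and $s$, in the quantities*

$$\phi_j^{(i)}(\tau_j)\quad\big(1\le i<\tbinom sm\big),\qquad v_j^{(i)}(\tau_j)\quad\big(0\le i<\tbinom sm\big),\qquad j=1,\dots,s,$$

*such that (H) holds for analytic data whenever $\Phi\ne0$ at the regular point $a_0$.*

*Proof.* Add a small number $u$ to the first component of $\lambda(a_0)$. The switching time $\tau_j(u)$ then solves $\phi_j(t)+u\,v_{j1}(t)=0$, where $v_{j1}$ is the first component of $v_j$. Consider the Wronskian at $u=0$ of the $\binom sm$ maximal minors of $[v_j(\tau_j(u))]_j$. It is a rational function of the listed quantities, whose denominator is a product of powers of the $\phi_j'(\tau_j)$. Let $\Phi$ be its numerator.

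Suppose $\Phi\ne0$. Then the maximal minors of $V(\cdot)$ are linearly independent. Given $S$, choose a subspace $S'$ of dimension $m$ that contains $S$ or is contained in it. By the Cauchy–Binet formula, the determinant of $V(a)$ on $S'$ is a nontrivial combination of these minors, so it is nonzero for some $a\in B$. For this $a$, $\dim V(a)S=\min\{m,\dim S\}$, which proves (H).

To see that $\Phi\not\equiv0$, let $Y(u)$ be the $m\times s$ matrix with entries $\exp(c_{ij}u)$, where the $c_{ij}$ are rationally independent. Its maximal minors are nonzero and involve disjoint sets of exponentials, so they are linearly independent. After a translation in $u$, their Wronskian is nonzero at $0$. Let $v_j(t)$ be the $j$th column of $Y(\tau_j-t)$, and put $\phi_j(t)\doteq(t-\tau_j)v_{j1}(t)$. Then $\tau_j(u)=\tau_j-u$ and $[v_j(\tau_j(u))]_j=Y(u)$, so $\Phi\neq0$ for these functions. ∎

For the following polynomial knapsack problems, the only obstruction to (H) is elementary.

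**Theorem 6.2.** *Let $m\ge2$, $Z=\{0,1\}$, $f_0(t,z)=q_0(t)z$ and $g_0(t,z)=q(t)z$, where $q=(q_1,\dots,q_m)$. Assume that $q_0,\dots,q_m$ are linearly independent real polynomials without a common complex zero, that their ratios generate the field $\mathbb C(t)$, and that $q_1>0$ on $]0,1[$. Let $a_0$ be regular with $s>m$ switchings.*

(a) *If $1\notin\operatorname{span}\{q_0,\dots,q_m\}$, then (H) holds, and Theorem 5.1 applies.*

(b) *If $1\in\operatorname{span}\{q_0,\dots,q_m\}$, then $\gamma_N$ has order $1/N$ in measure.*

*Proof.* (a): Let $D\doteq\max_{0\le i\le m}\deg q_i$. The map $[q_0:\dots:q_m]$ is birational onto an irreducible curve of degree $D$ in complex projective $m$-space, contained in no hyperplane. For such a curve, the monodromy group of the general hyperplane section is the full symmetric group [3, Chapter III, §1]. Equivalently, the Galois group of $Q\doteq q_0+\langle\lambda,q\rangle$ over $\mathbb C(\lambda)$ permutes its roots $t_1,\dots,t_D$ in all possible ways.

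We take a splitting field $\mathbb F$ in which $t_j=\tau_j(\lambda)$ for $j\le s$. The columns of $V$ are $\pm q(t_j)$. The signs do not affect (H), and we drop them. For a subspace $S\subseteq\mathbb C^s$, let $\operatorname{rk}S$ be the dimension of the $\mathbb F$-span of $\{\sum_jx_jq(t_j):x\in S\}$. For the complexification of a real subspace, this is the maximum over $a$ of the dimension in (H). It therefore suffices to prove that

$$\Theta(S)\doteq s\operatorname{rk}S-m\dim S\ge0\qquad\forall S .$$

We use the submodularity argument of [1, Lemma 4.2]. Since $\Theta(S+S')+\Theta(S\cap S')\le\Theta(S)+\Theta(S')$, the sum of two minimizers of $\Theta$ is a minimizer. So there is a largest minimizer. By the Galois symmetry, $\Theta$ is invariant under permutations of the coordinates, and hence so is this minimizer. It must be one of

$$\{0\},\qquad\mathbb C\mathbf 1,\qquad S_0\doteq\Big\{x:\sum_jx_j=0\Big\},\qquad\mathbb C^s .$$

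We have $\Theta(\{0\})=\Theta(\mathbb C^s)=0$. Also $\Theta(\mathbb C\mathbf 1)=s-m>0$, because $\sum_{j\le s}q_1(\tau_j)>0$. It remains to exclude $\operatorname{rk}S_0<m$.

In that case the vectors $q(t_1),\dots,q(t_s)$, which span $\mathbb F^m$, lie on an affine hyperplane $\langle b,\cdot\rangle=1$ with $b\in\mathbb F^m$. Since $s>m$, the Galois symmetry shows that any $m$ of the vectors $q(t_1),\dots,q(t_D)$ are linearly independent, and any $m+1$ are affinely dependent. So all $D$ of them lie on this hyperplane. The polynomial $\langle b,q\rangle-1$ then has degree at most $D$ and vanishes at all roots of $Q$, so it is a scalar multiple of $Q$. Thus $1$ is a linear combination of $q_0,\dots,q_m$ over $\mathbb F$, and therefore over $\mathbb R$. This is a contradiction.

(b): The upper bound is in Lemma 2.4. Write $1=b_0q_0+\langle b,q\rangle$, and put $F(a)\doteq b_0\psi(a)+\langle b,a\rangle$. Every $z\in\mathcal Z_N$ satisfies

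$$b_0f(z)+\langle b,g(z)\rangle=\int_0^1z\,dt\in N^{-1}\mathbb Z .$$

By Lemmas 2.4 and 2.3(d), for fixed $\delta>0$ and large $N$, the inequality $\gamma_N(a)\le\delta/N$ implies $\operatorname{dist}(NF(a),\mathbb Z)\le C\delta$.

The function $F$ is $C^1$, and its gradient $b-b_0\lambda(a)$ vanishes at no more than one point. So the image under $F$ of Lebesgue measure on $B$ is absolutely continuous. By the Riemann–Lebesgue lemma, $NF$ becomes uniformly distributed modulo $1$. Hence $\limsup_N|\{a\in B:\gamma_N(a)\le\delta/N\}|\le C\delta$. ∎

## 7 Unequal cells and examples

The bound (3.1) is a consequence of the equality of the cells. Let $2^{\nu(k)}$ be the largest power of $2$ dividing $k$. Let $\mathcal P_N$ be the partition of $[0,1]$ whose nodes are $0$ and

$$\frac{k-1+2^{-i}}N,\qquad1\le k\le N,\quad0\le i\le2\nu(k).$$

It has $\sum_{k\le N}(1+2\nu(k))\le3N$ cells and does not depend on the problem. For a partition $\mathcal P$ into intervals, let $\psi_{\mathcal P}$ be the value of (1.1) over the controls that are constant on its cells.

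**Theorem 7.1.** *Let the data be $C^1$, let $a_0$ be regular, and let $B$ be small enough.*

(a) *For all $a\in B$ and all large $N$, $\ \psi_{\mathcal P_N}(a)-\psi(a)\le CN^{-2}$. The duality gap on $\mathcal P_N$ obeys the same bound.*

(b) *For every partition $\mathcal P$ into at most $3N$ intervals and every $\delta\in\,]0,1]$,*

$$\big|\{a\in B:\psi_{\mathcal P}(a)-\psi(a)\le\delta N^{-2}\}\big|\le C\sqrt\delta .$$

*Proof.* (a): Put $y\doteq\tau-AN^{-2}V^+\mathbf 1$ and $\sigma_j\doteq\lfloor Ny_j\rfloor/N$. Binary expansion gives digits $\epsilon_{ij}\in\{0,1\}$ with

$$\Big|y_j-\sigma_j-\frac1N\sum_{i=1}^{\lceil\log_2N\rceil}\epsilon_{ij}2^{-i}\Big|\le N^{-2}.$$

Start from $z^\sigma$. For each pair $(i,j)$ with $\epsilon_{ij}=1$, let $k$ be the first multiple of $2^{\lceil i/2\rceil}$ larger than $N\sigma_j$. Then $i\le2\nu(k)$, so

$$\Big[\frac{k-1+2^{-i}}N,\ \frac{k-1+2^{1-i}}N\Big]$$

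is a cell of $\mathcal P_N$, of length $2^{-i}/N$. On it, change the value from $\xi_j$ to $\xi_{j-1}$.

These cells are distinct. Each lies to the right of $\sigma_j$ and within $C2^{i/2}/N\le CN^{-1/2}$ of $\tau_j$, hence in $J_j$. By (2.2), the resulting control $z$ satisfies

$$E(z)\le CN^{-2}\Big(1+\sum_{i\ge1}2^{-i/2}\Big),\qquad|\sigma(z)-y|\le CN^{-2}.$$

The constants are independent of $A$ once $N$ is large. By Lemma 2.3(b), $g(z)-a=-AN^{-2}\mathbf 1+O(N^{-2})$. So $z$ is feasible for a large fixed $A$, and $e(z)\le CN^{-2}$ by (2.1). The same identity shows that the dual value is at least $\psi(a)$.

(b): Some $v_j(\tau_j)$ is nonzero at $a_0$. By the proof of Lemma 2.2, some partial derivative of $\tau_j(a)$ is then bounded away from zero on a small ball $B$. Hence $\tau_j(a)$ lies within $\eta$ of a node of $\mathcal P$ only on a set of measure $CN\eta$.

For the other $a$, and $\eta\le w$, every control that is constant on the cells of $\mathcal P$ satisfies $d(z,z_a)\ge\eta$. By Lemma 2.3(d), $\psi_{\mathcal P}(a)-\psi(a)\ge c\eta^2$. Take $\eta=\sqrt{2\delta/c}\,/N$. ∎

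The first example shows that all the exponents occur, and that (H) cannot be omitted from Theorem 5.1. The second gives an explicit right-hand side.

**Example 7.2.** Let $2\le m<s$. In the setting of Theorem 6.2 take

$$q_i(t)=t^i\quad(1\le i\le m),\qquad q_0(t)=\prod_{j=1}^s\Big(t-\frac j{s+1}\Big)-\sum_{i=1}^mq_i(t).$$

For $\lambda=\mathbf 1$, the polynomial $q_0+\langle\lambda,q\rangle$ has $s$ simple zeros, all in $]0,1[$. The matrix $V$ has rank $m$ by Vandermonde's formula. This defines a regular point with $s$ switchings.

We have $q_0(0)\ne0$ and $q_2/q_1=t$. Moreover $1\notin\operatorname{span}\{q_0,\dots,q_m\}$, because $\deg q_0>m$ and $q(0)=0$. By Theorem 6.2(a), the gap has order $N^{-2s/(s+m)}$ in measure near this point. Every rational number in $]1,2[$ is such an exponent.

If instead $q_i(t)=t^{i-1}$, with $q_0$ defined by the same formula, the switching times are unchanged. By Theorem 6.2(b), the gap now has order $1/N$ in measure.

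**Example 7.3.** Consider

$$\inf\Big\{\int_0^1(8t^2-9t+1)\,z(t)\,dt\ :\ \int_0^1t\,z(t)\,dt\le\frac{\sqrt2}4,\quad z(t)\in\{0,1\}\Big\}.$$

With $\lambda=1$ we have $\ell(t,z)=(8t^2-8t+1)z$. So $a=\sqrt2/4$ is regular, with $\tau_{1,2}=(2\mp\sqrt2)/4$ and $V=(-\tau_1,\tau_2)$. For $k\in\mathbb Z^2\setminus\{0\}$,

$$4Vk=2(k_2-k_1)+\sqrt2\,(k_1+k_2).$$

The product of this number with its algebraic conjugate is a nonzero integer, which gives (5.2).

By Theorem 5.4, the duality gap on $N$ equal cells is $O(N^{-4/3})$, and it reaches this order in every range $[N,2N]$ with $N$ large. Moreover, for every large $N$ there is a feasible, nonoptimal control that admits no feasible improvement changing at most $cN^{1/3}$ cells, whereas every feasible, nonoptimal control admits one changing at most $CN^{1/3}$ cells.
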